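# Discrete Optimal Control: Fields of Extremals That Belong to No Continuous-Time Problem

Claude

*Autonomous unpublished manuscript*

In every state dimension $n\ge2$ we construct a smooth, autonomous, periodic discrete variational problem with uniformly positive twist in which no extremal has a conjugate interval. Its phase space is foliated by invariant Lagrangian graphs. We prove that this foliation is not preserved, leaf by leaf, by the time-one map of any spatially periodic, time-dependent Hamiltonian on the same phase space with $H_{pp}>0$. The same holds for all nearby fields of such graphs. Consequently, no iterate of the discrete Hamiltonian map is such a time-one map. This answers negatively, for $n\ge2$, a question of Bialy and MacKay on the interpolation of twist maps without conjugate points.

*Key Words:* discrete Hamiltonian system; accessory problem; conjugate interval; field of extremals; symplectic twist map; optical Hamiltonian; Bellman equation.

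## 1. INTRODUCTION

Let $n,N\in\mathbb N$, and let $S:\mathbb R^n\times\mathbb R^n\to\mathbb R$ be a one-step cost. We study the problem

$$
\text{minimize }\ \sum_{k=0}^N S(x_{k+1}-u_k,\,x_{k+1}),\qquad \Delta x_k=u_k,\qquad x_0,\ x_{N+1}\ \text{prescribed},\tag{P}
$$

under the following assumptions:

$$S\in C^\infty,\qquad S(x+l,y+l)=S(x,y)\quad\text{for all } l\in\mathbb Z^n;\tag{A1}$$

$$-\xi^TS_{xy}(x,y)\,\xi\ge\kappa|\xi|^2\quad\text{for all }x,y,\xi\text{ and some }\kappa>0.\tag{A2}$$

The extremals of (P), together with their momenta, are the orbits of the *twist map*
$$F:(x,-S_x(x,y))\mapsto(y,S_y(x,y)).$$
It acts on $\mathbb R^n\times\mathbb R^n$ and on $\mathbb T^n\times\mathbb R^n$, where $\mathbb T^n=\mathbb R^n/\mathbb Z^n$.

Hilscher and Zeidan [10] derived the accessory problem for general discrete control problems. Building on the generalized zeros of Bohner [6], they obtained a Jacobi condition in terms of *conjugate intervals*. These behave as though a continuous-time problem had a conjugate point between two sampling times. This suggests asking whether such a problem exists, at least when the Jacobi condition holds along every extremal and on every horizon.

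For $n=1$, Moser [12] proved that a monotone twist map is the time-one map of an *optical* Hamiltonian, that is, one with $H_{pp}>0$. Bialy and Polterovich [5] extended this to all $n$ when $S_{xy}$ is symmetric; see [9] for a proof. Without symmetry, Golé [8] obtained an interpolating Hamiltonian, but not its convexity. Bialy and MacKay [4, Section 4] then asked whether twist maps without conjugate points can be interpolated by optical flows without conjugate points. Both in discrete time [1] and for autonomous Tonelli Hamiltonians [2], the absence of conjugate points produces a foliation of the phase space by invariant Lagrangian graphs.

We show that for $n\ge2$ the discrete theory has foliations that the continuous theory does not have. Our example satisfies (A1) and (A2) and has no conjugate intervals. Yet no optical Hamiltonian on $\mathbb T^n\times\mathbb R^n$ has a time-one map that preserves the leaves, *whatever motion it induces on them* (Theorem 4). This is much stronger than the failure of interpolation for $F$ itself. It excludes every iterate of $F$, and it shows that the solutions of the stationary Bellman equation of (P) are not those of any Tonelli problem. The example is conjugate to the free motion by a symplectic map supported in an arbitrarily small ball.

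Two ingredients come from elsewhere. Splitting a cost into two potentials at an intermediate time is standard in optimal transport and weak KAM theory [3, 13, 14]. Perturbing an integrable system by a symplectic conjugacy was used by Croke and Kleiner [7] to construct Finsler tori without conjugate points.

Section 2 contains the definitions. In Section 3 we derive a condition that every field of a continuous-time problem must satisfy. Section 4 proves a rigidity theorem for a scalar cost with a parameter. Section 5 converts it into a cost that violates the condition of Section 3. The results for (P) follow in Section 6.

## 2. PRELIMINARY RESULTS

Along an extremal $(x_k)$ of (P), the accessory problem concerns the functional
$$
\mathcal F_2(\eta)=\frac12\sum_{k=0}^N\left\{\eta_k^TS_{xx}\eta_k+2\eta_k^TS_{xy}\eta_{k+1}+\eta_{k+1}^TS_{yy}\eta_{k+1}\right\},\qquad \eta_0=\eta_{N+1}=0,
$$
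with derivatives evaluated at $(x_k,x_{k+1})$. Put $M_k=-S_{xy}(x_k,x_{k+1})$. For (P), the notion in [10, Definition 5] takes the following form.

**Definition 1** (conjugate interval). The interval $[j,j+1)$ is *conjugate to* $N+1$ if the Jacobi equation of $\mathcal F_2$ has a solution with $\eta_{N+1}=0$, $\eta_{j+1}\ne0$, and $\eta_j^TM_j\eta_{j+1}\le0$.

**Remark 1.** If such a solution is replaced by zero for $k\le j$, summation by parts gives $\mathcal F_2=\frac12\eta_j^TM_j\eta_{j+1}$, as in the proof of [10, Theorem 5]. Hence positivity of $\mathcal F_2$ excludes conjugate intervals. Positivity on all horizons also excludes nonzero Jacobi fields that vanish twice, which are the conjugate points of [4].

**Definition 2** (field). Let $\mathcal O$ be a closed ball in $\mathbb R^n$, or $\mathbb R^n$ itself. A *field* over $\mathcal O$ is a function $V:\mathbb R^n\times\mathcal O\to\mathbb R$ such that

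(i) $V$ and $V_x$ are continuous;

(ii) $V(x,c)-c\cdot x$ is $\mathbb Z^n$-periodic in $x$;

(iii) $c\mapsto V_x(x,c)$ is injective for each $x$.

Its *leaves* are the graphs $\mathcal L_c=\{(x,V_x(x,c)):x\in\mathbb R^n\}$.

**Definition 3** (optical Hamiltonian). A function $H\in C^2([0,1]\times\mathbb T^n\times\mathbb R^n)$ is *optical* if $H_{pp}$ is positive definite everywhere. It is *Tonelli* if, in addition, it is uniformly superlinear in $p$ and all its trajectories exist on $[0,1]$. We say that $H$ *preserves* a field if the trajectories starting on the leaves exist on $[0,1]$ and the time-one map sends each leaf onto itself.

Any other compact time interval reduces to $[0,1]$ by rescaling.

For a Tonelli Hamiltonian with Legendre transform $L$, we use the following classical facts [3, 11].

- The action $\int L\,dt$ attains its minimum between any two points.
- Minimizers are projections of Hamiltonian trajectories, with $p=L_{\dot x}$.
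- The minimal action is locally Lipschitz in the endpoints.
- The first variation of the action along a trajectory is the boundary term $[p\cdot\delta x]$.

**Lemma 1.** *Let $H(p)$ have a positive definite Hessian near a closed ball $\mathcal B$. Then there is a function of the same smoothness on the whole space, with positive definite Hessian, that equals $H$ on $\mathcal B$ and $|p|^2/2$ outside a compact set. The same holds if $H$ depends on parameters in a compact set.*

*Proof.* Let $p_0$ be the center of $\mathcal B$, and let $\theta$ be a compactly supported cutoff equal to $1$ near $\mathcal B$. Consider $\theta H+\gamma(|p-p_0|)$. Take $\gamma=0$ up to the radius of $\mathcal B$ and $\gamma',\gamma''>0$ beyond it. Make both derivatives large on the annulus where $\theta$ varies, and take $\gamma'(r)=r$ for large $r$.

The sum has a positive definite Hessian, and far away it equals $|p|^2/2$ plus an affine function. Cutting off this affine function at a large scale $r$ changes the Hessian by $O(1/r)$. ∎

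## 3. A NECESSARY CONDITION FOR CONTINUOUS-TIME FIELDS

We regard $-V(x,c)$ as a cost joining the initial state $x$ to the label $c$ of a leaf. A continuous-time problem divides this cost at every time $t\in(0,\infty)$.

**Definition 4** (sweep). Let $\mathcal O$ be a closed ball, and let $g$ be continuous on $\mathbb R^n\times\mathcal O$. A *splitting* of $g$ is the graph $\Lambda=\{(X(y),y):y\in\mathcal O\}$ of a continuous map $X$ for which there are real-valued functions $a,b$ with
$$a(x)+b(y)\ge g(x,y)\ \text{ everywhere},\qquad\text{with equality on }\Lambda.$$
A *sweep* of $g$ through $(x^0,y^0)$ is a family $(\Lambda_t)_{t>0}$ of splittings containing $(x^0,y^0)$ such that

(i) $\{(t,x,y):(x,y)\in\Lambda_t\}$ is closed in $(0,\infty)\times\mathbb R^n\times\mathcal O$;

(ii) in each bounded set, the points of $\Lambda_t$ satisfy $x\to x^0$ as $t\to0$ and $y\to y^0$ as $t\to\infty$, uniformly.

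**Remark 2.** The existence of a sweep is unaffected by adding a continuous function $g_1(x)+g_2(y)$ to $g$, by multiplying $g$ by a positive constant, and by translating or dilating $x$ and $y$ separately.

**Theorem 1** (necessary condition). *If an optical Hamiltonian preserves a field $V$ over a closed ball $\mathcal O$, then $-V$ has a sweep through every point $(x^0,c^0)\in\mathbb R^n\times\mathcal O$.*

*Proof.* The trajectories starting on the leaves have bounded momenta on $[0,1]$. By Lemma 1 we may therefore assume that $H=|p|^2/2$ for large $|p|$, so that $H$ is Tonelli.

Repeat $H$ on each interval $[k,k+1]$, and denote by $\mathcal A_t(\gamma)$ the action of a curve on $[0,t]$. By the first variation, minimizers have continuous momenta at integer times. Let $\gamma_{x,c}$ be the extremal with initial state $x$ and initial momentum $V_x(x,c)$. The speeds of these extremals are uniformly bounded.

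*Step 1: the extremals of the field are minimizing.* Define
$$U_t(z,c)=\min\{V(\gamma(0),c)+\mathcal A_t(\gamma):\ \gamma(t)=z\}.\tag{1}$$
The minimum exists because $V(\cdot,c)$ is Lipschitz and $L$ is superlinear. By transversality, every minimizer has the form $\gamma_{x,c}$.

For integer $t$, the map $x\mapsto\gamma_{x,c}(t)$ is a bijection, since $\mathcal L_c$ is mapped onto itself. Thus each $\gamma_{x,c}$ is the unique minimizer of (1) for its own endpoint. This remains true for noninteger $t$. Indeed, any competitor that is at least as good can be continued along $\gamma_{x,c}$ up to the next integer time.

The function $U_1(\cdot,c)$ is locally Lipschitz. Wherever it is differentiable, its gradient is the terminal momentum $V_x(z,c)$ of the minimizer. Hence $U_1(z,c)=V(z,c)-\nu(c)$ for some $\nu(c)$, and evaluation along $\gamma_{0,c}$ shows that $\nu$ is continuous. By iteration, $U_k=V-k\nu$ for $k\in\mathbb N$.

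*Step 2: the splittings.* Put $\gamma^0=\gamma_{x^0,c^0}$ and
$$\Lambda_t=\{(x,c):\gamma_{x,c}(t)=\gamma^0(t)\}.$$
Property (i) of Definition 4 is clear. By Step 1, $\Lambda_t$ is the graph of a map $c\mapsto X(c)$. This map is bounded because the speeds are bounded, and its graph is closed, so it is continuous.

Let $a(x)$ be the minimal action from $(0,x)$ to $(t,\gamma^0(t))$, and let $b(c)=-U_t(\gamma^0(t),c)$. Then $a+b\ge-V$, with equality on $\Lambda_t$. The bound on the speeds also gives $|x-x^0|=O(t)$ on $\Lambda_t$.

*Step 3: the limit $t\to\infty$.* The function
$$e(x,c)=V(x,c)+\mathcal A_1(\gamma_{x,c^0})-U_1(\gamma_{x,c^0}(1),c)$$
is continuous, and periodic in $x$. By Step 1 and Definition 2(iii), it is positive for $c\neq c^0$. Summing it along $\gamma^0$ over the unit intervals contained in $[0,t]$, we get
$$V(x^0,c)+\mathcal A_t(\gamma^0)\ge U_t(\gamma^0(t),c)+\lfloor t\rfloor\min e(\cdot,c).$$
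For $(x,c)\in\Lambda_t$, Step 1 gives
$$U_t(\gamma^0(t),c)=V(x,c)+\mathcal A_t(\gamma_{x,c}),\qquad V(x^0,c^0)+\mathcal A_t(\gamma^0)\le V(x,c^0)+\mathcal A_t(\gamma_{x,c}).$$
Consequently,
$$\lfloor t\rfloor\min e(\cdot,c)\le V(x^0,c)-V(x,c)+V(x,c^0)-V(x^0,c^0).$$
The right side is bounded for bounded $x$. Therefore $c\to c^0$ uniformly as $t\to\infty$. ∎

## 4. A SCALAR COST WITH A PARAMETER

In this section $x$ and $y$ are scalars. We also use the coordinates $(m,v)$ given by
$$x=m+v,\qquad y=m-v.$$

Fix a smooth even function $\phi\ge0$ with support in $[-\frac1{10},\frac1{10}]$ and integral $1$. Put $\chi=\phi*(1-|v|)_+$, so that
$$\chi''(v)=\phi(v-1)+\phi(v+1)-2\phi(v).\tag{2}$$
Fix a nonnegative $f\in C_c^\infty(\mathbb R)$ with $f(m)=4+m$ for $|m|\le3$, and set
$$q=\tfrac12(x-y)^2,\qquad\psi_1=\sigma\chi(v),\qquad\psi_2=\sigma\chi(v)f(m).$$
Here $\sigma>0$ is fixed so small that $|\partial_x\partial_y\psi_i|\le\frac1{16}$ and $|\partial_m\psi_2|\le1$.

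Let $R$ be a large perfect square. In this section, implied constants depend only on $\phi$, $f$, and $\sigma$. Our model cost is
$$W^*(x,y,\lambda)=\lambda q-(\lambda/R-2)_+\psi_1-(1-\lambda/R)_+\psi_2,\qquad1\le\lambda\le3R.$$

The parameter $\lambda$ will be the adjoint variable of a second state. Affine dependence on $\lambda$ corresponds to a control problem whose Jacobi system has a singular matrix $B_k$, in the notation of [10]. The next lemma approximates this singular model by a regular one.

**Lemma 2.** *There is a smooth function $W(x,y,\lambda)$ on $\mathbb R^3$ with the following properties, where $\alpha=-W_{\lambda\lambda}$, $\beta=-W_{xy}$, and $\mu=W_{x\lambda}+W_{y\lambda}$.*

(i) *Everywhere, $\alpha>0$, $\beta>0$, and $\mu^2\le\alpha\beta$.*

(ii) *$W=q-\lambda^2/2$ for $(v,\lambda)$ outside a compact set, and $W$ is independent of $m$ for large $|m|$.*

(iii) *For $|v|\le3$ and $1\le\lambda\le3R$ we have $\beta\ge\lambda/2$ and*
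$$W-W^*=O(R^{-1})\ \text{ for }\lambda\le R,\qquad W-W^*=O(R^{-2})\ \text{ for }\lambda\ge R.$$

*Proof.* Let $J=[\frac34,\frac72R]$. By a slight shift, a mollification, and a cutoff, choose $k_1,k_2\in C_c^\infty((\frac12,4R))$ with values in $[0,2]$ such that

- on $J$, they are convex and lie within $R^{-2}$ of $(\lambda/R-2)_+$ and $(1-\lambda/R)_+$, respectively;
- $|k_2'|\le1/R$ on $J$, and $k_2=0$ for $\lambda\ge R$.

Next choose a smooth function $E$ on $(0,\infty)$ with $E''>0$, $E(R)=E'(R)=0$, and
$$E''\ge\frac2{R^2\lambda}\ \text{ on }[\tfrac34,R],\qquad E''\le\frac3{R^2\lambda}\ \text{ on }[1,R],\qquad\int_R^{3R}E''\,d\lambda\le R^{-3}.$$
These conditions allow $E''$ to be as large as we wish on $[\frac12,4R]\setminus J$. They imply $0\le E\le3/R$ on $[1,R]$ and $0\le E\le2/R^2$ on $[R,3R]$.

The function $p^2/(2\lambda)+E(\lambda)$ has a positive definite Hessian in the half-plane $\lambda>0$. This half-plane contains a closed disc that contains the set $\{\frac12\le\lambda\le4R,\ |p|\le6\lambda\}$. Let $H_0(p,\lambda)$ be the extension from this disc given by Lemma 1, and put
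$$W_0=\max_p\,[\,p(y-x)-H_0(p,\lambda)\,],\qquad W=W_0-k_1\psi_1-k_2\psi_2.$$
Property (ii) follows at once.

Outside the region $\{|v|\le3,\ \frac12\le\lambda\le4R\}$ we have $W=W_0$. There $\mu=0$, and $\alpha,\beta>0$ because the Hessian of $H_0$ is positive definite.

Inside this region $W_0=\lambda q-E(\lambda)$, so that
$$\beta\ge\lambda-\tfrac14\ge\tfrac\lambda2,\qquad\alpha=E''+k_1''\psi_1+k_2''\psi_2,\qquad|\mu|\le|k_2'|.$$
This and the bounds on $E$ give (iii). For $\lambda\in J$ we have $\alpha\ge E''>0$. Hence $\alpha\beta\ge R^{-2}\ge\mu^2$ on $[\frac34,R]$, while $\mu=0$ for $\lambda\ge R$. On $[\frac12,4R]\setminus J$, property (i) holds once $E''$ is large enough. ∎

Denote the midpoints of $[1,R]$, $[R,2R]$, and $[2R,3R]$ by $\lambda_1$, $\lambda_2$, and $\lambda_3$.

**Theorem 2** (rigidity). *The following holds for all sufficiently large $R$. Let $\Sigma$ be an interval containing $0$, let $A,B:\Sigma\times[1,3R]\to\mathbb R$ be concave in the second variable, and suppose that*
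$$G(x,y,\lambda):=A(x,\lambda)+B(y,\lambda)-W(x,y,\lambda)\ge-R^{-4}.$$
*Call $P\in\Sigma^2$ $\lambda$-tight if $G(P,\lambda)\le R^{-4}$. Assume that the origin is $\lambda_2$-tight, and that for $i=1,2,3$ every line $v=\mathrm{const}\in[-2,2]$ contains a $\lambda_i$-tight point.*

*Then the $\lambda_2$-tight points on the line $v=1$ either all have $m>0$ or all have $m<0$.*

*Proof.* *Step 1: three nearby curves.* For $x<x'$ and $y<y'$ we have, at fixed $\lambda$,
$$G(x,y)+G(x',y')=G(x,y')+G(x',y)+\int_x^{x'}\!\!\int_y^{y'}\beta.$$
If $(x,y)$ has $|v|\le2$, Lemma 2 shows that the integral is at least $\frac\lambda2\min(x'-x,\,y'-y,\,1)^2$. Also $\min(x'-x,y'-y)=|m'-m|-|v'-v|$. Thus, if $R^{-4}\le s<\lambda/8$, any two points with $|v|,|v'|\le2$ and $G(\cdot,\lambda)\le s$ satisfy
$$|m-m'|\le|v-v'|+\sqrt{8s/\lambda}.\tag{3}$$

For each $v\in R^{-3/2}\mathbb Z\cap[-2,2]$ choose a $\lambda_i$-tight point, taking the origin when $i=2$ and $v=0$. Join these points by a polygon $\Gamma_i=\{m=m_i(v)\}$. By (3), $m_i$ has Lipschitz constant at most $1+O(R^{-1/2})$. Moreover $m_2(0)=0$.

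On each of the three parameter intervals $W^*$ is affine in $\lambda$, so $A+B-W^*$ is concave there. We combine the upper bound at the midpoint with the lower bounds at the two ends, using Lemma 2(iii). At the vertices this gives
$$
\begin{aligned}
G&=O(R^{-1})&&\text{on }\Gamma_1,\ \text{ for }\lambda=1,\ R,\\
G&=O(R^{-2})&&\text{on }\Gamma_2,\ \text{ for }\lambda=R,\ 2R,\\
G&=O(R^{-2})&&\text{on }\Gamma_3,\ \text{ for }\lambda=2R,\ 3R.
\end{aligned}\tag{4}
$$
Applying (3) with $\lambda=R$ and with $\lambda=2R$, we obtain
$$\sup|m_1-m_2|=O(R^{-1}),\qquad\sup|m_3-m_2|=O(R^{-3/2}).\tag{5}$$
In particular, all three curves lie in $|m|\le3$.

*Step 2: an almost affine increment.* Let $P_\pm=(x_\pm,y_\pm)$ be the endpoints of $\Gamma_2$ at $v=\pm2$. Both $\psi_i$ vanish there. Hence $W^*(P_\pm,\cdot)$ is affine on the whole of $[1,3R]$, and
$$A(x_\pm,\lambda)+B(y_\pm,\lambda)-W^*(P_\pm,\lambda)$$
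is concave in $\lambda$. By (4), this function is $O(R^{-2})$ at $R$ and at $2R$. By concavity, it is therefore bounded above by $O(R^{-2})$ at $1$ and at $3R$. It follows that
$$G(P_\pm,1)=O(R^{-1}),\qquad G(P_\pm,3R)=O(R^{-2}).\tag{6}$$

Each of $A(x_\pm,\cdot)$ and $B(y_\pm,\cdot)$ lies above its chord over $[1,3R]$. At $R$ and at $2R$, the sum of the two excesses is $O(R^{-1})$, so each excess is $O(R^{-1})$. Thus
$$\Theta(\lambda):=A(x_+,\lambda)-A(x_-,\lambda)$$
agrees, up to $O(R^{-1})$, with an affine function at the four values $\lambda=1,R,2R,3R$.

*Step 3: evaluation of the increment.* Fix one of these four values and put $w=W^*(\cdot,\cdot,\lambda)$. Let $s=R^{-1}$ if $\lambda=1$, and $s=R^{-2}$ otherwise.

Suppose that $G=O(s)$ at two points $(x,y)$ and $(x',y')$ that are joined in $|v|\le2$ by an arc of length $\ell\le1$. The lower bound on $G$ at $(x',y)$ and at $(x,y')$ yields
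$$w(x',y)-w(x,y)-O(s)\le A(x',\lambda)-A(x,\lambda)\le w(x',y')-w(x,y')+O(s).$$
The first and second derivatives of $w$ are $O(\lambda)$ for $|v|\le3$. Hence
$$A(x',\lambda)-A(x,\lambda)=\int_{\rm arc}w_x\,dx+O(s+\lambda\ell^2).\tag{7}$$

We sum (7) along a path from $P_-$ to $P_+$, using (4) and (6).

- For $\lambda=R$ and $\lambda=2R$, use the edges of $\Gamma_2$.
- For $\lambda=3R$, use the edges of $\Gamma_3$ and the two segments joining its ends to $P_\pm$.
- For $\lambda=1$, use $\Gamma_1$, divided at every $R$-th vertex, and the two segments joining its ends to $P_\pm$.

In the first two cases there are $O(R^{3/2})$ arcs, each with error $O(R^{-2})$. In the last case there are $O(R^{1/2})$ arcs, each with error $O(R^{-1})$. By (5), the integrals over the extra segments are $O(R^{-1/2})$. Thus $\Theta(\lambda)$ equals the integral of $w_x\,dx$ over the corresponding $\Gamma_i$, up to $O(R^{-1/2})$.

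For a Lipschitz curve $m=m(v)$ with $|v|\le2$ and $|m|\le3$, write $I(w)=\int w_x\,dx$. Using $dx=(1+m')\,dv$ and $\partial_x=\frac12(\partial_m+\partial_v)$, and integrating by parts, we find
$$
\begin{aligned}
I(q)&=4m(2)+4m(-2)-2\int m\,dv,\\
I(\psi_1)&=-\frac\sigma2\int\chi''m\,dv,\\
I(\psi_2)&=4I(\psi_1)+\frac\sigma4\int\chi''(v^2-m^2)\,dv.
\end{aligned}\tag{8}
$$
These expressions are Lipschitz in $m$ for the supremum norm. By (5), we may therefore replace $\Gamma_1$ and $\Gamma_3$ by $\Gamma_2$. With all integrals now taken over $\Gamma_2$, and up to errors $O(R^{-1/2})$,
$$
\begin{aligned}
\Theta(1)&=I(q)-I(\psi_2),&\Theta(R)&=R\,I(q),\\
\Theta(2R)&=2R\,I(q),&\Theta(3R)&=3R\,I(q)-I(\psi_1).
\end{aligned}
$$
By Step 2, both $I(\psi_1)$ and $I(\psi_2)$ are $O(R^{-1/2})$. Hence (8) gives
$$\int\chi''(v)\,\big(v^2-m_2(v)^2\big)\,dv=O(R^{-1/2}).\tag{9}$$

*Step 4: conclusion.* Suppose that $|m_2(1)|\le\frac12$, and insert (2) into (9).

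On the support of $\phi(v-1)$ we have $v^2-m_2^2\ge0.81-0.36-o(1)$. On the support of $\phi(v+1)$ we have $v^2-m_2^2\ge-o(1)$. On the support of $\phi(v)$ we have $v^2-m_2^2\le0.01$. The integral in (9) is therefore at least $0.43-o(1)$, which is impossible for large $R$.

So $|m_2(1)|>\frac12$. By (3), every $\lambda_2$-tight point on $v=1$ has $m=m_2(1)+o(1)$, and the assertion follows. ∎

## 5. COSTS WITHOUT SWEEPS

From now on $R$ is fixed so that Theorem 2 holds. Let $n\ge2$, write $x=(x_1,x')\in\mathbb R^n$, and define
$$h(x,y)=\max_\lambda\,\big[W(x_1,y_1,\lambda)+\lambda(y_2-x_2)\big]+\frac12\sum_{i=3}^n(y_i-x_i)^2.$$
In this section subscripts denote coordinates.

**Lemma 3.** *The function $h$ is smooth, and $d:=h-\frac12|y-x|^2$ is bounded together with each of its derivatives. There is $\kappa_0\in(0,1]$ with $-\xi^Th_{xy}\xi\ge\kappa_0|\xi|^2$ everywhere. Moreover, with $\mathbf e=(1,0,\dots,0)\in\mathbb R^{n-1}$,*
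$$0\le h(x,y)-\lambda(y_2-x_2)-W(x_1,y_1,\lambda)\le\frac{|h_{x'}(x,y)+\lambda\mathbf e|^2}{2\kappa_0}.\tag{10}$$

*Proof.* By Lemma 2, the maximum is attained at the unique solution of $W_\lambda+y_2-x_2=0$, and this solution is smooth. Implicit differentiation gives, with $r=\xi_2+W_{y\lambda}\xi_1$,
$$-\xi^Th_{xy}\xi=\beta\xi_1^2+\frac{(r-\mu\xi_1)\,r}{\alpha}+\sum_{i\ge3}\xi_i^2\ \ge\ \frac12\Big(\beta\xi_1^2+\frac{r^2}\alpha\Big)+\sum_{i\ge3}\xi_i^2.$$
This form is positive definite.

The function $d$ depends only on $x_1$, $y_1$, and $y_2-x_2$. By Lemma 2(ii), it vanishes when $(y_1-x_1,\,y_2-x_2)$ is large, and it is independent of $x_1+y_1$ when $|x_1+y_1|$ is large. Compactness now gives the bounds on $d$ and the constant $\kappa_0$.

Finally, $h$ depends on $x',y'$ through $z=y'-x'$, and $h_{zz}=-h_{x'y'}\ge\kappa_0I$. By Fenchel duality, $\min_z[h-\lambda\,\mathbf e\cdot z]=W(x_1,y_1,\lambda)$. Thus (10) is the standard estimate for a uniformly convex function. ∎

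Put $y^0=(0,-W_\lambda(0,0,\lambda_2),0,\dots,0)$ and $Q_\rho=[-\rho,\rho]^n$. Fix $\delta_0\in(0,1)$ with $\delta_0+\delta_0^2/(2\kappa_0)\le R^{-4}$.

**Theorem 3** (nonexistence of sweeps). *Let $C_0>0$, and let $\rho$ be sufficiently large. Let $\mathcal O$ be a closed ball containing $Q_\rho$. Suppose that $g$ and $g_x$ are continuous on $\mathbb R^n\times\mathcal O$ and that*
$$\big|g-\tfrac12|y-x|^2\big|+|g_x-(x-y)|\le C_0\quad\text{on }\mathbb R^n\times\mathcal O,\tag{11}$$
$$|g-h|+|g_x-h_x|\le\delta_0\quad\text{on }Q_\rho\times Q_\rho.\tag{12}$$
*Then $g$ has no sweep through $(0,y^0)$.*

*Proof.* First consider a single splitting $\Lambda=\{(X(y),y)\}$ through $(0,y^0)$, with potentials $a,b$. Definition 4 implies
$$g(X(y),y)+g(0,y^0)\ge g(X(y),y^0)+g(0,y).$$
By (11), it follows that $X(y)\cdot(y-y^0)\le4C_0$.

The continuous map
$$\Psi(y)=\big(y_1-X_1(y),\ -g_{x'}(X(y),y)\big)$$
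differs from $y-X(y)$ by at most $C_0$. For $|\zeta|\le4+3R$ we therefore have
$$(y-y^0)\cdot(\Psi(y)-\zeta)\ge|y-y^0|^2-(|y^0|+C_0+|\zeta|)\,|y-y^0|-4C_0.$$
The right side is positive on a sphere about $y^0$ whose radius depends only on $C_0$, $R$, and $y^0$. For large $\rho$ this sphere lies in $\mathcal O$. By Brouwer's theorem, the equation $\Psi(y)=\zeta$ has a solution inside it, and this solution satisfies $|X(y)|\le|y|+C_0+|\zeta|$.

Thus, for large $\rho$ and for all $|v|\le2$ and $1\le\lambda\le3R$, the splitting contains a point satisfying
$$(x,y)\in Q_\rho\times Q_\rho,\qquad x_1-y_1=2v,\qquad g_{x'}(x,y)=-\lambda\mathbf e.\tag{13}$$

For $x_1,y_1\in[-\rho,\rho]$ define
$$A(x_1,\lambda)=\inf_{x'}\,[a(x)+\lambda x_2],\qquad B(y_1,\lambda)=\inf_{y'}\,[b(y)-\lambda y_2],$$
where the infima are taken over $[-\rho,\rho]^{n-1}$. These functions are finite because $a+b\ge g$, and they are concave in $\lambda$.

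By (10) and (12), $A+B\ge W-\delta_0$. At a point of $\Lambda$ satisfying (13), the same estimates give
$$A(x_1,\lambda)+B(y_1,\lambda)\le g(x,y)-\lambda(y_2-x_2)\le W(x_1,y_1,\lambda)+\delta_0+\frac{\delta_0^2}{2\kappa_0}.$$
So $(x_1,y_1)$ is $\lambda$-tight. The origin is $\lambda_2$-tight for the same reason, since $(0,y^0)\in\Lambda$ and $h_{x'}(0,y^0)=-\lambda_2\mathbf e$. Hence Theorem 2 applies to every splitting through $(0,y^0)$.

Now suppose that $(\Lambda_t)$ is a sweep through $(0,y^0)$. Let $T^\pm$ be the set of those $t>0$ for which $\Lambda_t$ contains a point satisfying (13) with $v=1$, $\lambda=\lambda_2$, and $\pm(x_1+y_1)\ge0$.

We have shown that $T^+\cup T^-=(0,\infty)$. Both sets are closed in $(0,\infty)$, by Definition 4(i) and the compactness of $Q_\rho$. They are disjoint by Theorem 2.

A point that places $t$ in $T^+$ has $x_1\ge1$, so all small $t$ belong to $T^-$. A point that places $t$ in $T^-$ has $y_1\le-1$, whereas $y_1^0=0$, so all large $t$ belong to $T^+$. This contradicts the connectedness of $(0,\infty)$. ∎

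## 6. MAIN RESULTS FOR PROBLEM (P)

The cost $h$ will now be used to shape the leaves of a field. The one-step cost $S$ is then defined from this field. Let $F_0(x,p)=(x+p,p)$ and $\omega=(\frac12,0,\dots,0)$.

**Theorem 4** (a field with no continuous-time realization). *Let $n\ge2$ and $\varepsilon>0$. There exist a cost $S$ satisfying* (A1) *and* (A2)*, and a smooth field $V$ over $\mathbb R^n$ whose leaves fill the phase space, with the following properties.*

(i) *The twist map $F$ sends each leaf onto itself. Moreover, $F=\Phi^{-1}F_0\Phi$, where $\Phi$ is a symplectic diffeomorphism of $\mathbb T^n\times\mathbb R^n$ equal to the identity outside the $\varepsilon$-ball about $(0,\omega)$.*

(ii) *For every $N$, every extremal of* (P) *is the unique global minimum for its endpoints. Its second variation is positive definite, and it has no conjugate intervals.*

(iii) *No optical Hamiltonian preserves the restriction of $V$ to the ball $|c-\omega|\le\varepsilon$. More generally, there is $\delta>0$ such that no optical Hamiltonian preserves any field $\tilde V$ over this ball with $|\tilde V-V|+|\tilde V_x-V_x|\le\delta$.*

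*Proof.* *The field.* Let $0\le\theta\le1$ be smooth, equal to $1$ on $Q_1$, and supported in $Q_2$. Set
$$D(x,y)=\theta(x/\rho)\,\theta(y/\rho)\,d(x,y).$$
By Lemma 3, there is a constant $C_0$ such that $|D|+|D_x|\le C_0-1$ for all $\rho\ge1$. The matrix $I-D_{xy}$ differs by $O(1/\rho)$ from a convex combination of $I$ and $-h_{xy}$. Fix $\rho$ so large that Theorem 3 applies with this $C_0$ and that
$$\xi^T(I-D_{xy})\,\xi\ge\tfrac12\kappa_0|\xi|^2.\tag{14}$$

For small $\tau>0$ define
$$V(x,c)=x\cdot c-\tau^3\sum_{l\in\mathbb Z^n}D\Big(\frac{x-l}{\tau^2},\ \frac{c-\omega}\tau\Big).$$
In the rest of the proof, implied constants are independent of $\tau$. The summands have disjoint supports, and
$$V=x\cdot c\quad\text{unless}\quad\operatorname{dist}(x,\mathbb Z^n)=O(\tau^2)\ \text{ and }\ |c-\omega|=O(\tau).\tag{15}$$
Furthermore, $V_c=x+O(\tau^2)$ and $V_{cc}=O(\tau)$. The matrix $V_{xc}$ takes the same values as $I-D_{xy}$, so it is bounded and satisfies (14).

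By (14), the maps $c\mapsto V_x(x,c)$ and $x\mapsto V_c(x,c)$ are strongly monotone, and hence diffeomorphisms of $\mathbb R^n$. Thus $V$ is a field whose leaves fill the phase space, and
$$\Phi:(x,V_x(x,c))\mapsto(V_c(x,c),c)$$
is a symplectic diffeomorphism. By (15), its support is as stated in (i) when $\tau$ is small.

*The cost.* Define
$$S(x,y)=\max_c\,\big[V(y,c)-V(x,c)-\tfrac12|c|^2\big].\tag{16}$$
The Hessian of the bracket with respect to $c$ is $-K$, where
$$K=I+V_{cc}(x,c)-V_{cc}(y,c)=I+O(\tau).$$
So the maximizer is unique and smooth, and it is characterized by
$$V_c(y,c)=V_c(x,c)+c.\tag{17}$$
Assumption (A1) follows. We also have $-S_x=V_x(x,c)$ and $S_y=V_x(y,c)$. Together with (17), this gives (i).

Differentiation of (17) yields
$$-S_{xy}=V_{xc}(x,c)\,K^{-1}\,V_{xc}(y,c)^T.\tag{18}$$
By (17), $y-x=c+O(\tau^2)$. If $|c-\omega|=O(\tau)$, then $x$ and $y$ cannot both lie within $O(\tau^2)$ of $\mathbb Z^n$. By (15), at least one of the two outer factors in (18) is therefore always the identity. Now (14) and $K=I+O(\tau)$ give (A2) for small $\tau$.

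*Proof of* (ii). An extremal $(x_k)$ lies on a single leaf $\mathcal L_c$. For this $c$, formula (16) shows that
$$\mathcal E(x,y):=S(x,y)-V(y,c)+V(x,c)+\tfrac12|c|^2\ge0.\tag{19}$$
Equality holds exactly when (17) holds, and (17) determines $y$ from $x$. The cost in (P) differs from $\sum_k\mathcal E(x_k,x_{k+1})$ by a quantity that depends only on the endpoints. Hence the extremal is the unique global minimum.

Put $\xi_k=V_{xc}(x_k,c)^T\eta_k$, and let $K_k$ be the value of $K$ at $(x_k,x_{k+1},c)$. Expanding (16) to second order, we obtain the Picone-type identity
$$\mathcal F_2(\eta)=\frac12\sum_{k=0}^N(\Delta\xi_k)^TK_k^{-1}\Delta\xi_k.$$
Since $\xi_0=0$, this is positive unless $\eta=0$. Remark 1 completes the proof of (ii).

*Proof of* (iii). Let $\mathcal O=\{|y|\le\varepsilon/\tau\}$, which contains $Q_\rho$ for small $\tau$. Given $\tilde V$, put
$$g(x,y)=\tfrac12|x|^2+\tfrac12|y|^2+\tau^{-1}\omega\cdot x-\tau^{-3}\,\tilde V(\tau^2x,\ \omega+\tau y),\qquad y\in\mathcal O.$$
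For $\tilde V=V$ this function is
$$\tfrac12|y-x|^2+\sum_{l\in\mathbb Z^n}D(x-\tau^{-2}l,\ y),$$
which equals $h$ on $Q_\rho\times Q_\rho$. Hence $g$ satisfies (11) and (12) whenever $|\tilde V-V|+|\tilde V_x-V_x|\le\delta:=\tau^3\delta_0$.

If an optical Hamiltonian preserved $\tilde V$, then Theorem 1 and Remark 2 would give a sweep of $g$ through $(0,y^0)$. Theorem 3 excludes this. ∎

In the two corollaries, $S$, $F$, and $V$ are those of Theorem 4. The first corollary answers the question of [4] for $n\ge2$.

**Corollary 1.** *The twist map $F$ has no conjugate points, and no iterate $F^k$ with $k\ge1$ is the time-one map of an optical Hamiltonian. Moreover, on $\mathbb R^n\times\mathbb R^n$, no such iterate commutes with the time-one map of a Tonelli Hamiltonian.*

*Proof.* The first assertion follows from Remark 1 and Theorem 4, since $F^k$ preserves every leaf.

Suppose that a Tonelli time-one map $T$ commutes with $F^k$. By (17), $\mathcal L_c$ is exactly the set of points whose $F$-orbit has mean velocity $c$. The map $T$ moves the points of $\mathcal L_c$ by a bounded distance, so it preserves their mean velocity. Hence $T\mathcal L_c\subset\mathcal L_c$ for all $c$. Since $T$ is bijective and the leaves partition the phase space, equality holds. This contradicts Theorem 4(iii). ∎

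By (19), the functions $V(\cdot,c)$ solve the stationary Bellman equation of (P),
$$\min_x\,[V(x,c)+S(x,y)]=V(y,c)-\tfrac12|c|^2.\tag{20}$$
Thus $V(x,c)-c\cdot x$ are discrete weak KAM solutions in the sense of [14].

**Corollary 2.** *Let $a(x,y)$ be the minimal action on $[0,1]$ for a Tonelli Hamiltonian on $\mathbb T^n\times\mathbb R^n$. Then for some $c$ the function*
$$y\mapsto\min_x\,[V(x,c)+a(x,y)]-V(y,c)$$
*is not constant. In particular, there is no $N$ for which $a$ is the optimal value of* (P) *as a function of the endpoints.*

*Proof.* Suppose that this function is constant for every $c$, and let $T$ be the time-one map. By the first variation, for every $y$ a minimizing trajectory starts on $\mathcal L_c$ and ends at $(y,V_x(y,c))$. Thus $T^{-1}\mathcal L_c\subset\mathcal L_c$ for all $c$. As above, equality holds, contrary to Theorem 4(iii). The last assertion follows by iterating (20). ∎

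**Remark 3.** There are also real-analytic costs satisfying (A1) and (A2), with invariant analytic fields, for which Theorem 4(ii), (iii) and both corollaries hold. Convolve $V-x\cdot c$ with a narrow Gaussian in $(x,c)$. The resulting field is analytic and uniformly $C^2$-close to $V$. Formula (16) then defines an analytic cost, (18) still gives (A2), and Theorem 4(iii) applies to the new field and its neighbors. The conjugacy $\Phi$ is no longer compactly supported.

**Remark 4.** The restriction $n\ge2$ is necessary, by Moser's theorem [9, 12]. The obstruction also cannot be detected in an arbitrarily small neighborhood of one leaf. Let $c(x,p)$ be the label of the leaf through $(x,p)$, and fix $c^0$. The function $|c(x,p)-c^0|^2$ has a positive definite Hessian in $p$ near $\mathcal L_{c^0}$, and its flow preserves the leaves. By Lemma 1, applied in the variable $p-V_x(x,c^0)$, it extends from a neighborhood of $\mathcal L_{c^0}$ to an optical Hamiltonian. Thus every leaf has a neighborhood in which the field belongs to a continuous-time problem, although by Theorem 4 the whole field belongs to none.
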